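# A direct proof of the existence of efficient points for interval valued optimization problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Chang, Hu and Chen [Optimization. 2025;74(17):4527–4559] state that a geodesically convex interval valued function on a Hadamard manifold has an efficient point, provided that its gH-directional derivative is continuous in the direction and one set defined by this derivative is compact. Their argument uses the KKM lemma and an affinity property that holds only on flat manifolds. We prove the full theorem, on every Hadamard manifold, by two applications of the Weierstrass theorem. We also examine their convergence theorem for the steepest descent method, which is false as stated, and give short proofs of two corrected versions for a bounded initial level set. Accumulation points are critical if the objective and its directional derivative are continuous. They are efficient if the objective is geodesically convex and gH-Fréchet differentiable in the sense of those authors.

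**Keywords.** Hadamard manifold; interval valued function; efficient point; steepest descent method.

## 1. Introduction

An interval valued objective describes a cost for which only lower and upper bounds are known. Since intervals are only partially ordered, one looks for efficient points, at which neither bound can be lowered without raising the other. Nguyen et al. [1,2] study such Riemannian interval optimization problems (RIOPs) on Hadamard manifolds. Their main result on solvability, [1, Theorem 3.3], derives the existence of an efficient point from the compactness of a single set

$$K(y)=\{x\in M \mid f'(x,\exp_x^{-1}y)\not\prec_{LU}0\}.$$

We briefly review the earlier arguments. The proof in [1] seeks a point common to all the sets $K(y)$ by means of the KKM lemma of Colao et al. [3], a result of the depth of Brouwer's theorem. For this it needs the covering condition of that lemma, the closedness of every $K(y)$, and a theorem from [2] that leads from a variational inequality back to the RIOP. Related existence theorems use the same tool: see Chen and Huang [4] for weakly efficient points of vector problems, and Ruiz-Garzón et al. [5] for interval valued variational inequalities.

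Two steps of the proof in [1] are incomplete. The covering condition is deduced from the affinity of the maps $z\mapsto\langle v,\exp_x^{-1}z\rangle$, but Kristály et al. [6, Theorem 2.1] showed that these maps are all affine only when $M$ is Euclidean. Moreover, convexity and differentiability do not make $K(y)$ closed (see Example 3.1 below).

In this paper we prove the theorem under its original hypotheses, with none of these steps. Let $s$ be the sum of the endpoints of $f$. The key observation is that *on a geodesic segment ending at $y$, every minimizer of $s$ lies in $K(y)$*. Hence a minimizer of $s$ on $K(y)$ minimizes $s$ on all of $M$. Scalarization by a positive weighted sum is classical (see [7] and [1, Proposition 4.1]). The contribution here is the segment argument that connects it with the hypothesis on $K(y)$. We know of no earlier proof of this theorem that avoids the KKM lemma.

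We also treat the companion result [1, Theorem 3.4] on the steepest descent method. Two examples show that it needs an additional hypothesis. Its proof follows Fliege and Svaiter [8] and Bento et al. [9], who use the continuity of the steepest descent direction and then distinguish whether or not the steplengths tend to zero. Our proof of the corrected statement needs neither device. It fixes a single trial step near the accumulation point, an idea familiar from Polak's treatment of descent methods [10].

Section 2 fixes the notation. Section 3.1 proves the existence theorem, and Section 3.2 deals with the algorithm. Section 4 contains concluding remarks.

## 2. Preliminaries

Let $I(\mathbb R)$ be the set of compact intervals $A=[\underline a,\overline a]$, with the Minkowski sum and the usual scalar multiplication. Real numbers are identified with degenerate intervals. Limits and gH-continuity refer to the Hausdorff metric, that is, to the convergence of both endpoints.

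We write $A\preceq_{LU}B$ if $\underline a\le\underline b$ and $\overline a\le\overline b$, and $A\prec_{LU}B$ if in addition $A\ne B$. The gH-difference $A-_{gH}B$ is the interval whose endpoints are $\underline a-\underline b$ and $\overline a-\overline b$, taken in increasing order.

Throughout, $M$ is a finite dimensional Hadamard manifold. Closed bounded subsets of $M$ are compact, the map $(x,y)\mapsto\exp_x^{-1}y$ is continuous, and the unique geodesic segment from $x$ to $y$ is $t\mapsto\exp_x(t\exp_x^{-1}y)$, $0\le t\le1$.

**Definition 2.1** ([1,2]). Let $f=[\underline f,\overline f]:M\to I(\mathbb R)$.

(i) The function $f$ is *geodesically convex* if $f(\gamma(t))\preceq_{LU}(1-t)f(\gamma(0))+tf(\gamma(1))$ for every geodesic $\gamma$ and every $t\in[0,1]$. Equivalently, $\underline f$ and $\overline f$ are geodesically convex.

(ii) The *gH-directional derivative* of $f$ at $x$ in the direction $v\in T_xM$ is

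$$f'(x,v)=\lim_{t\to0^+}\frac1t\bigl(f(\exp_x tv)-_{gH}f(x)\bigr).$$

If this limit exists for all $x$ and $v$, then $f$ is *gH-directionally differentiable*.

From now on we put

$$s=\underline f+\overline f,$$

and we write $s'(x,v)$ for the one-sided directional derivative of this real function.

**Lemma 2.1.** *If $f'(x,v)$ exists, then $s'(x,v)$ exists and is the sum of the endpoints of $f'(x,v)$. In particular, $s'(x,v)\ge0$ implies $f'(x,v)\not\prec_{LU}0$.*

*Proof.* The endpoints of the difference quotient of $f$ are the difference quotients of $\underline f$ and $\overline f$, in some order. Add them and let $t\to0^+$. For the last assertion, note that the endpoints of an interval $A\prec_{LU}0$ have a negative sum. ∎

## 3. Unconstrained interval valued problems on Hadamard manifolds

### 3.1. Existence of solution

For $f:M\to I(\mathbb R)$, we study the RIOP

$$\min_{x\in M}f(x).\tag{1}$$

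**Definition 3.1.** A point $x^*\in M$ is an *efficient point* of (1) if no $z\in M$ satisfies $f(z)\prec_{LU}f(x^*)$.

The following statement is [1, Theorem 3.3].

**Theorem 3.1.** *Let $f:M\to I(\mathbb R)$ be geodesically convex, and let $f'(x,\cdot)$ be gH-continuous on $T_xM$ for each $x\in M$. If the set*

$$K(y)=\{x\in M\mid f'(x,\exp_x^{-1}y)\not\prec_{LU}0\}$$

*is compact for some $y\in M$, then the RIOP (1) has an efficient point.*

*Proof.* Since $s$ is geodesically convex,

$$s(z)\ge s(x)+s'(x,\exp_x^{-1}z)\qquad\text{for all }x,z\in M.$$

By Lemma 2.1 and the continuity of $f'(x,\cdot)$, the last term tends to $0$ as $z\to x$. Thus $s$ is lower semicontinuous. The compact set $K(y)$ contains $y$, so $s$ has a minimizer $x^*$ on $K(y)$.

Let $z\in M$, and let $x$ minimize $s$ on the geodesic segment from $z$ to $y$. The points $\exp_x(t\exp_x^{-1}y)$, $0\le t\le1$, lie on this segment, so $s'(x,\exp_x^{-1}y)\ge0$. By Lemma 2.1, $x\in K(y)$. Therefore

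$$s(x^*)\le s(x)\le s(z).$$

Since $f(z)\prec_{LU}f(x^*)$ would imply $s(z)<s(x^*)$, the point $x^*$ is efficient. ∎

**Remark 3.1.** (i) The point $x^*$ minimizes $s$ on $M$, so $s'(x^*,v)\ge0$ for all $v$. By Lemma 2.1, it belongs to $K(z)$ for every $z\in M$. Hence it also solves the variational inequality for which the KKM lemma is invoked in [1].

(ii) Convexity and the continuity of $f'(x,\cdot)$ were used only to make $s$ lower semicontinuous. For a gH-directionally differentiable $f$ with lower semicontinuous $s$, the proof works with $K(y)$ replaced by any compact set containing

$$K_s(y)=\{x\in M\mid s'(x,\exp_x^{-1}y)\ge0\}.$$

**Example 3.1.** As in [1, Example 3.2], let $M=(0,\infty)$ with $\langle u,v\rangle_x=uv/x^2$, and let $f(x)=[x,x+1/x]$. Then

$$f'(x,\exp_x^{-1}y)=\ln\frac yx\,\Bigl[x-\frac1x,\;x\Bigr],\qquad s'(x,\exp_x^{-1}y)=\Bigl(2x-\frac1x\Bigr)\ln\frac yx .$$

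Each $K(y)$ contains $(0,y]$ and is therefore not compact. For $y<1$ it equals $(0,1)$, which is not even closed. However, $K_s(y)$ is the compact interval between $y$ and $1/\sqrt2$. So Remark 3.1(ii) applies and yields the efficient point $1/\sqrt2$.

### 3.2. Steepest descent method

Let $f$ be gH-directionally differentiable. Denote the upper endpoint of $f'(x,v)$ by $\varphi(x,v)$, and set

$$h(x,v)=\varphi(x,v)+\tfrac12\|v\|^2 .$$

A point $x$ is *critical* if $\varphi(x,v)\ge0$ for all $v\in T_xM$ (see [1, Remark 3.1]). Since $\varphi(x,\cdot)$ is positively homogeneous, $x$ is noncritical exactly when $h(x,\cdot)$ takes a negative value.

**Algorithm 3.1.** Choose $x_0\in M$ and $\beta\in(0,1)$. For $k=0,1,\dots$, do the following.

1. If $x_k$ is critical, stop. Otherwise let $v_k$ minimize $h(x_k,\cdot)$.
2. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which
$$f(\exp_x tv)\preceq_{LU}f(x)+\beta t\,\varphi(x,v)\tag{2}$$
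holds at $(x,v)=(x_k,v_k)$.
3. Set $x_{k+1}=\exp_{x_k}(t_kv_k)$.

**Remark 3.2.** In [1], the algorithm is applied to gH-Fréchet differentiable functions. By [1, Definition 2.6], this means that at each $x$ there is a Minkowski expansion

$$f(\exp_xv)=f(x)+G(v)+R(v),\qquad v\in T_xM.$$

Here the endpoints of $R(v)$ are $o(\|v\|)$, and $G$ is gH-continuous with $G(\lambda v)=\lambda G(v)$ for real $\lambda$. Furthermore, $G(v+w)$ and $G(v)+G(w)$ are either equal or incomparable.

Widths add under Minkowski sums, so every value of $f$ is at least as wide as $f(x)$. As $x$ is arbitrary, the width is a constant $c$. Hence $G$ and $R$ are real valued, and $G$ is linear. Thus

$$f=[g,g+c]\ \text{ with $g$ differentiable},\qquad f'(x,v)=\varphi(x,v)=dg_x(v).\tag{3}$$

For these functions it makes no difference whether $\varphi$ or $f'$ is written in (2), and Algorithm 3.1 is the algorithm of [1].

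According to [1, Theorem 3.4], all accumulation points are efficient whenever $f$ is gH-Fréchet differentiable and bounded below and the level set

$$\Omega=\{x\in M\mid f(x)\preceq_{LU}f(x_0)\}$$

is bounded. Examples 3.2 and 3.3 below disprove this. The argument in [1] addresses criticality, and it tacitly assumes that the derivative is continuous. The next theorem is the corresponding correct statement.

**Theorem 3.2.** *Let $f$ be gH-continuous and gH-directionally differentiable. Suppose that $\varphi$ is continuous on $TM$ and that $\Omega$ is bounded. Then Algorithm 3.1 is well defined, and $f(x_{k+1})\prec_{LU}f(x_k)$ at every step. Either it stops at a critical point, or $\{x_k\}$ has accumulation points and all of them are critical.*

*Proof.* If $\varphi(x,v)<0$, then the larger of the difference quotients of $\underline f$ and $\overline f$ tends to $\varphi(x,v)<\beta\varphi(x,v)$. Hence

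$$\varphi(x,v)<0\ \Longrightarrow\ \text{(2) holds strictly at both endpoints for all small }t>0.\tag{4}$$

By continuity and homogeneity, there is a constant $C$ with $|\varphi(x,v)|\le C\|v\|$ for all $x$ in the compact set $\Omega$. So at a noncritical $x_k\in\Omega$ a minimizer $v_k$ exists, and $h(x_k,v_k)<0$ gives $\varphi(x_k,v_k)<0$ and $\|v_k\|\le2C$. By (4), $t_k$ exists and $f(x_{k+1})\prec_{LU}f(x_k)$. Thus the iterates stay in $\Omega$, and an infinite sequence of them has an accumulation point.

Suppose that an accumulation point $x^*$ is not critical. Choose $z\in M$ with $h(x^*,\exp_{x^*}^{-1}z)<0$, and an infinite index set $J$ along which $(x_k,v_k)\to(x^*,v^*)$. Passing to the limit in

$$\varphi(x_k,v_k)\le h(x_k,v_k)\le h(x_k,\exp_{x_k}^{-1}z)$$

gives $\varphi(x^*,v^*)<0$. By (4), we can fix $t=2^{-i}$ for which (2) is strict at both endpoints at $(x^*,v^*)$. By continuity, the same $t$ satisfies (2) at $(x_k,v_k)$ for all large $k\in J$. For these $k$ we have $t_k\ge t$, and so

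$$s(x_{k+1})-s(x_k)\le2\beta t\,\varphi(x_k,v_k)\longrightarrow2\beta t\,\varphi(x^*,v^*)<0 .$$

The decreasing sequence $\{s(x_k)\}$ then tends to $-\infty$. This is impossible, because $s$ is continuous on the compact set $\Omega$. ∎

Adding convexity alone to the hypotheses of [1, Theorem 3.4] restores its full conclusion.

**Corollary 3.1.** *Let $f$ be geodesically convex and gH-Fréchet differentiable as in Remark 3.2, and let $\Omega$ be bounded. Then the conclusions of Theorem 3.2 hold, and the final iterate or every accumulation point is an efficient point of (1).*

*Proof.* The function $g$ in (3) is continuous and geodesically convex, so

$$\varphi(x,v)=\inf_{t>0}\frac{g(\exp_xtv)-g(x)}t .$$

As an infimum of continuous functions, $\varphi$ is upper semicontinuous on $TM$. Since $\varphi(x,v)=-\varphi(x,-v)$, it is continuous, and Theorem 3.2 applies. At a critical point $x^*$ we have $g(z)-g(x^*)\ge\varphi(x^*,\exp_{x^*}^{-1}z)\ge0$ for all $z$. Hence $x^*$ is efficient. ∎

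In the next two examples, $M=\mathbb R$, $x_0=1$, $\beta=\frac12$ and $f=[g,g]$, where $g$ is differentiable and $g(x)\to\infty$ as $|x|\to\infty$. All hypotheses of [1, Theorem 3.4] hold, and $v_k=-g'(x_k)$.

**Example 3.2** (a limit that is not efficient). Let

$$g(x)=\tfrac14x^2+2m^3+m^4,\qquad m=\min\{x,0\}.$$

This function is of class $C^2$. At $x>0$ the step $t=1$ leads to $x/2$, and it is accepted because $x^2/16\le x^2/4-x^2/8$. Hence $x_k=2^{-k}\to0$. But $g(-1)=-\frac34<g(0)$, so the limit is not efficient.

**Example 3.3** (a limit that is not critical). Let

$$g(x)=\begin{cases}x+x^2,&x\le0,\\[2pt] x+\dfrac{x^2}{2\pi}\Bigl(1-\dfrac{x^2}{1+x}\Bigr)\sin\dfrac{2\pi}x,&0<x\le1,\\[6pt] 1+\frac12(x-1)+(x-1)^2,&x>1.\end{cases}$$

This function is differentiable everywhere, and $g'(0)=1$. For every integer $n\ge1$,

$$g(1/n)=\frac1n,\qquad g'(1/n)=\delta_n:=\frac1n-\frac1{n+1}.$$

The step $t=1$ leads from $1/n$ to $1/(n+1)$ and lowers $g$ by $\delta_n\ge\beta\delta_n^2$, so it is accepted. Hence $x_k=1/(k+1)$ converges to the noncritical point $0$. The continuity of $\varphi$ therefore cannot be dropped from Theorem 3.2.

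## 4. Conclusions

The existence theorem of [1] holds as stated on every Hadamard manifold. To prove it, one minimizes the sum of the endpoints once on the given compact set and once on a geodesic segment. No fixed point principle or curvature comparison is needed.

The convergence theorem of [1] does not hold as stated. For a bounded initial level set, a single fixed trial step proves that accumulation points are critical when $f$ and $\varphi$ are continuous. They are efficient when $f$ is geodesically convex and gH-Fréchet differentiable in the sense of [1]. The KKT and exact penalty results of [1] have not been considered here.
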